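# TOWER-TYPE ERROR GROWTH IN RELAXATION METHODS FOR SEPARABLE COSTS AND LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Tseng and Bertsekas showed that dual Gauss–Seidel relaxation for strictly convex separable costs and linear constraints has bounded primal iterates. We show that no bound independent of the costs can be elementary in the problem size. For each $h$ we construct a totally unimodular matrix with $O(h)$ rows and columns and at most three nonzeros per column. For suitable smooth, strongly convex, very ill-conditioned costs, cyclic relaxation with exact line search magnifies the primal error by a tower of $h$ twos. Other costs on the same matrix do the same to the distance of the prices from the optimal set. As a consequence, if the line search may overshoot by a relative tolerance $\delta$, then an essentially cyclic run can fail to converge on a problem of size $O(\log^*(1/\delta))$.

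*Key words:* Gauss–Seidel relaxation, separable convex programming, total unimodularity, non-elementary lower bound.

## 1. Introduction

This paper concerns the problem

$$\text{minimize}\quad \sum_{j=1}^m f_j(x_j)\qquad\text{subject to}\quad Ex=0, \tag{1}$$

where $E$ is an $n\times m$ matrix with entries $e_{ij}$ and columns $E_j$. Since our aim is a lower bound, we restrict attention to regular costs.

**Assumption A.** Each $f_j:R\to R$ is strongly convex and has a Lipschitz continuous derivative.

This holds for $f_j$ if and only if it holds for its conjugate $g_j$ [9, Chapter 12]. The dual of (1) is the unconstrained minimization of

$$q(p)=\sum_{j=1}^m g_j(E_j^{\mathrm T}p). \tag{2}$$

A *price vector* $p$ determines a *tension* $t=E^{\mathrm T}p$, a primal vector $x$ with $x_j=\nabla g_j(t_j)$, and a *residual* $d=Ex=\nabla q(p)$. We write $x^*$ for the solution of (1) and $P^*$ for the set of minimizers of $q$.

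Tseng and Bertsekas [12] analyzed the method that reduces $q$ one price at a time. Under assumptions much weaker than Assumption A, they proved that the residuals and primal vectors are bounded [12, Lemmas 3 and 5]. They deduced that the primal vectors converge to $x^*$ when the order of relaxation is essentially cyclic [12, Proposition 1]. Both boundedness proofs are by contradiction and give no estimate. They also raised the question of how the prices behave.

There is reason to expect good estimates that do not involve the costs. The sensitivity of weighted least squares solutions is bounded independently of the diagonal weights [10]. Proximity bounds for separable convex programs involve only the dimension and the subdeterminants of the constraint matrix [4]. For network problems, relaxation never increases $\|d\|_1$ or the maximum-norm distance from $p$ to $P^*$ (cf. [1] and the appendix).

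We show that this expectation fails badly once a column may have three nonzeros, even if every subdeterminant of $E$ is $0$ or $\pm1$. Define

$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(h+1)=2^{\operatorname{tow}(h)},$$

and let $\log^* u$ be the least $h$ with $\operatorname{tow}(h)\ge u$. Proposition 1 gives problems of size $O(h)$ on which cyclic relaxation with exact line search turns an error of at most $1$ into an error above $\operatorname{tow}(h)$. Proposition 2 uses these problems to show that the line search rule of [12] cannot be made two-sided, however small a fixed tolerance is chosen.

Later positive results include convergence under free steering, due to Kiwiel [5], and linear convergence of the prices under curvature assumptions, due to Luo and Tseng [7], with constants that depend on the costs. The closest negative results known to us are of a different kind. Powell [8] gave a nonconvex function on which coordinate minimization cycles. Bolte and Pauwels [2] gave a smooth convex function in the plane on which its iterates are bounded but do not converge. Sun and Ye [11] proved a polynomial gap between the cyclic and randomized methods for quadratics. We know of no earlier non-elementary lower bound for the method.

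Two features of the proof have precedents. Composing gadgets of constant size, each of which exponentiates a parameter, is the pattern of the Petri net lower bound of Czerwiński et al. [3]. Imitating an unavailable step by many small available ones, as in Lemma 4, is in the spirit of constructions of divergent products of projections [6]. No result of these two papers is used.

## 2. Algorithm description

Fix $\delta\in(0,1)$. The method of [12] repeats the following step.

**Relaxation Iteration.** Select an index $s$ and let $\beta=d_s(p)$. If $\beta\ne0$, change $p_s$ alone to obtain a vector $p'$ with

$$0\le d_s(p')/\beta\le\delta. \tag{3}$$

The line search is *exact* if $d_s(p')=0$. Under Assumption A this determines $p'$ uniquely. The order is *cyclic* if the indices $1,\dots,n$ are selected in turn, and each such pass is a *sweep*. It is *essentially cyclic* if, for some $T$, any $T$ consecutive iterations select every index. The vectors after $r$ iterations are denoted $p^r,t^r,x^r,d^r$.

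## 3. Lower bound analysis

The argument has two parts. In the first we choose directions and stepsizes freely, subject to descent. Three extra variables turn about $L$ available ratios between coordinate changes into about $2^L$ (Lemma 1). Iterating gives a tower-sized ratio (Lemma 2), and then a descent path that magnifies a slope or a tension (Lemma 3). In the second part we restrict the directions to the rows of a totally unimodular matrix (Lemma 4). We then add prices that force the cyclic method to follow the path (Lemmas 5 and 6). The functions are smoothed only at the end.

Let $G(t)=\sum_j g_j(t_j)$, with each $g_j$ real valued and convex, and let $e_j$ denote a unit vector. We use the following terms.

- A *move* from $t$ with *direction* $v$ and *size* $\alpha>0$ leads to $t+\alpha v$. A *path* is a finite sequence of consecutive moves.
- The *slope* of a move is the left derivative of $\lambda\mapsto G(t+\lambda v)$ at $\lambda=\alpha$. A *descent move* is a move with negative slope. By convexity, $G$ decreases along all of it.
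- A *shift* is a move with direction $\pm e_j$, with no condition on its slope.

A coordinate $j$ is *linear* if $g_j$ is linear.

**Lemma 1.** *Let $L\ge2$ be an integer, and consider a path of shifts and descent moves with rational sizes. Suppose that some descent moves are marked, and that the direction of each is written as $v+\theta w$, where*

- *$\theta\in[-1,1]$ is a multiple of $2^{-L}$;*
- *$w$ is a multiple of the unit vector of a linear coordinate, and $G$ has derivative $\omega(w)>0$ along $w$.*

*Suppose also that, summing over the distinct pairs $(\theta,w)$ that occur,*

$$\sum 4L\,\omega(w)\le1. \tag{4}$$

*Then for any $\varepsilon>0$ we can add coordinates $A,B,C$, with piecewise linear convex functions whose slopes lie in $[1,2]$, $[-2,-1]$, $[1,2]$ respectively, so that the following holds. Each marked move can be replaced by a path with rational sizes and the same endpoints, the new coordinates being zero at both ends. The replacements consist of shifts of $A,B,C$, of total size at most $\varepsilon$, and descent moves with directions of two kinds:*

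(i) $v+e_B+e_C$;

(ii) $v'+kw$, *where $k$ is an integer, $|k|\le2L$, and*
$$v'\in\{e_A+e_B,\ -e_A-2e_B-e_C,\ -e_B-e_C\}.$$

**Proof.** Number the pairs by $\nu=1,2,\dots$. By (4) we can give each pair an interval $[c-2L\omega,\,c+2L\omega]\subset[1,2]$, where $\omega=\omega(w)$, so that the intervals have disjoint interiors and increase with $\nu$.

Fix a pair. Let $\phi_l$ be the fractional part of $2^{L-l}\theta$, and put

$$a_l=l-\phi_l,\qquad b_l=l-L-1+\phi_l\quad(0\le l<L),\qquad b_L=\theta.$$

Both sequences increase. We have $0\le a_l\le L-1$, $b_0=-L-1$, and $-L\le b_l\le1$ for $l\ge1$. Modulo $1$, $a_l\equiv-2^{L-l}\theta$ and $b_l\equiv2^{L-l}\theta$. Hence $b_0$, $a_l+b_l$ and $a_l+2b_{l+1}$ are integers of absolute value at most $2L$.

Take $0<\eta\le1/3$ and a rational $\mu>0$, to be specified below. Define local coordinates $\xi$ by

$$(t_A,t_B,t_C)=\nu2^{L+2}\mu\,(1,-1,1)+\mu\,(\xi_A,\xi_B,\xi_C),$$

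and prescribe the slopes

$$\begin{aligned}
g_A'&=c+\omega(a_l-3\eta)&&\text{for }2^l<\xi_A<2^{l+1},\quad 0\le l<L,\\
g_B'&=-c+\omega(b_l+2\eta)&&\text{for }2^l<\xi_B<2^{l+1},\quad 0\le l\le L,\\
g_C'&=c&&\text{for }0<\xi_C<2^L.
\end{aligned}$$

These differ from $\pm c$ by at most $2L\omega$. Taken over all pairs, the prescribed slopes of each function are therefore nondecreasing in its argument. They extend to piecewise linear convex functions with slopes in the required ranges.

Starting from $\xi=(1,1,0)$, perform the following cycle.

| Step | Direction | Size | Final value of $\xi$ |
|---|---|---|---|
| 1, for $l=0,\dots,L-1$ | $e_A+e_B-(a_l+b_l)w$ | $2^l\mu$ | $(2^{l+1},2^{l+1},0)$ |
| 2 | $v+e_B+e_C$ | $2^L\mu$ | $(2^L,2^{L+1},2^L)$ |
| 3, for $l=L-1,\dots,0$ | $-e_A-2e_B-e_C+(a_l+2b_{l+1})w$ | $2^l\mu$ | $(2^l,2^{l+1},2^l)$ |
| 4 | $-e_B-e_C+b_0w$ | $\mu$ | $(1,1,0)$ |

The total coefficient of $w$ is

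$$\mu\Big[b_0+\sum_{l=0}^{L-1}\big(2^{l+1}b_{l+1}-2^lb_l\big)\Big]=2^L\mu\,\theta.$$

Thus one cycle has displacement $2^L\mu(v+\theta w)$. Choose $\mu$ so that the size of every marked move is a multiple of $2^L\mu$. Replace each marked move by shifts to its point $\xi=(1,1,0)$, the required number of cycles, and shifts back to zero. The shifts have total size $O(\mu)$, and $\mu$ can be taken arbitrarily small.

Substitution shows that steps 1, 3 and 4 have slopes $-\omega\eta$, $-\omega\eta$ and $-2\omega\eta$. During step 2, the old coordinates differ from a point of the marked segment only by a multiple of $w$, along which $G$ is linear. The new coordinates contribute $\omega\theta+2\omega\eta$ to the slope. So the slope of step 2 exceeds that of the marked move by at most $2\omega\eta$, and it is negative for small $\eta$. □

We now iterate Lemma 1. Put $N_0=8$, $R_0=1$, and

$$L_i=N_{i-1}/2,\qquad N_i=2^{L_i},\qquad R_i=N_1\cdots N_i .$$

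By induction, $N_i\ge8\operatorname{tow}(i)$. Fix $h\ge1$ and let $M=R_1\cdots R_h$.

**Lemma 2.** *Let $\sigma\in\{1,-1\}$ and $\varepsilon>0$. Put $u_0=2^{-8}$ and $u_i=2^\sigma u_{i-1}/R_i$. There are linear coordinates $U_0,\dots,U_h$ with slopes $u_0,\dots,u_h$, another $3h$ coordinates with piecewise linear convex functions having slopes in $[1,2]$, and a path from $0$ to*

$$\sigma(e_{U_0}-Me_{U_h}).$$

*The path consists of shifts of the latter $3h$ coordinates, of total size at most $\varepsilon$, and descent moves with integer directions of maximum norm at most $8$. If $\sigma=1$, no move increases coordinate $U_h$.*

**Proof.** Begin with the linear coordinates alone and $h$ moves, called transfers. Transfer $i$ has direction $\sigma(-e_{U_i}+e_{U_{i-1}}/R_i)$ and size $R_1\cdots R_i$. Its slope is $\sigma(1-2^\sigma)u_{i-1}/R_i<0$, and the displacements add up to the required vector.

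Let $w_{ij}=e_{U_{i-1}}/R_{j-1}$ for $1\le j\le i\le h$. Apply Lemma 1 in stages $j=h,h-1,\dots,1$, with $L=L_j$ and tolerance $\varepsilon/h$. At stage $j$ mark

- transfer $j$, whose direction is $-\sigma e_{U_j}+(\sigma/N_j)w_{jj}$;
- if $j<h$, all moves of kind (ii) created at stage $j+1$.

The latter have directions $v'+kw_{i,j+1}=v'+(k/N_j)w_{ij}$, with $i>j$ and $|k|\le2L_{j+1}=N_j$. So they have the form required by Lemma 1.

To check (4), note that $4L_j/R_{j-1}\le16$ and $\sum_{i\ge j}u_i\le2u_j\le4u_0/N_j$. The sum in (4) is therefore at most

$$16\Big[u_{j-1}+(2N_j+1)\sum_{i\ge j}u_i\Big]\le16\cdot13\,u_0<1.$$

After stage 1, the remaining moves of kind (ii) have directions $v'+ke_{U_{i-1}}$ with $|k|\le8$. All directions of kind (i) are integer vectors of maximum norm at most $2$. Coordinate $U_h$ changes only in the moves of kind (i) from stage $h$, where its entry is $-\sigma$. Finally, reverse the sign of each coordinate $B$, so that its slopes lie in $[1,2]$. □

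The next lemma removes the shifts. Let $D=2^{13}$, and write $g^-$ for the left derivative of $g$.

**Lemma 3.** *For each of the two conclusions below there are $4h+2$ piecewise linear convex functions with*

$$g_j\ge0,\qquad g_j(0)=0,\qquad g_1(t)=\max\{t,0\},$$

*and a path of descent moves, with integer directions of maximum norm at most $D$, from $e_1$ to a point $\bar t$ satisfying that conclusion:*

$$\text{(a)}\quad g_2^-(\bar t_2)>\operatorname{tow}(h);\qquad\qquad\text{(b)}\quad \bar t_2>\operatorname{tow}(h). \tag{5}$$

**Proof.** We use two operations that preserve slopes. One translates a coordinate together with its function. The other, *scaling* by $\lambda>0$, multiplies the path by $\lambda$ and replaces $g_j(t)$ by $\lambda g_j(t/\lambda)$.

*Case (b).* Take the path of Lemma 2 with $\sigma=-1$ and $\varepsilon=1$, and append a shift of $U_0$ by $+1$. Call $U_h$ coordinate 2. The path increases it by $M$ and restores all other coordinates.

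Repeat the path $k$ times and scale by $1/(4k)$. Now $t_2$ increases by $M/4>\operatorname{tow}(h)$, the shifts have total size at most $1/2$, and no coordinate falls more than $O(1/k)$ below its initial value. Translate by $O(1/k)$ to put the path in the nonnegative orthant, and precede it by shifts from the origin. For large $k$ the total size of all shifts is less than $1$. Subtract $g_j(0)$ from each $g_j$ and redefine it as zero on the negative axis.

Add coordinate 1, with function $4\max\{t,0\}$ and initial value $1$. Replace the direction $\pm e_j$ of each shift by $\pm e_j-e_1$. These are descent moves, because $t_1$ stays positive and all other slopes lie in $[0,2]$. Dividing all functions by $4$ completes this case.

*Case (a).* Take the path of Lemma 2 with $\sigma=1$ and $\varepsilon=1/(2D)$. Call $U_h$ coordinate 1, call the other $4h$ coordinates *inner*, and add a new coordinate 2. Define the positive integer $I$ by

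$$2^I=1/u_h=2^{8-h}M\ge N_h,$$

and put $\zeta=1/(8h(I+1))$.

Replace the direction $\pm e_j$ of each shift by $\pm e_j-e_2$, and call the result a *paid shift*. Append a *charging move* with direction $e_2-De_{U_0}$ and size $1/D$. The resulting path restores the inner coordinates, raises $t_2$ by at least $1/(2D)$, and never increases $t_1$. Repeating it many times, scaling and translating, we obtain a path $\Pi$ on which

- the inner coordinates stay in $[0,\zeta]$ and return to their initial values;
- the change in $t_2$ stays in $[-\zeta,1+\zeta]$ and ends at exactly $1$.

Define new functions $\hat g_j$, all zero on $(-\infty,0]$, by $\hat g_1(t)=\max\{t,0\}$ and

$$\begin{aligned}
\hat g_2'(t)&=2^{i+2}&&\text{for } i<t<i+1,\quad 0\le i\le I+2,\\
\hat g_j'(t)&=2^ig_j'(t-i\zeta)&&\text{for } i\zeta<t<(i+1)\zeta,\quad 0\le i\le I,\quad j\text{ inner},
\end{aligned}$$

keeping the last slope thereafter. These functions are convex, because the slopes of each inner $g_j$ are positive and within a factor $2$ of one another.

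Start with all coordinates zero except $t_1$, which is taken large enough to remain positive throughout. Make a move with direction $e_2-De_1$ and size $1$, whose slope is $4-D<0$. Then perform rounds $i=0,\dots,I$. In round $i$, use paid shifts to bring each inner coordinate to its initial value on $\Pi$ plus $i\zeta$, and then make the moves of $\Pi$.

The preparatory shifts of all rounds have total size at most $4h(I+1)\zeta=1/2$. Hence in round $i$ we have $i<t_2<i+3$, and the slope of $\hat g_2$ lies in $[2^{i+2},2^{i+4}]$. We check the three types of move.

- The inner slopes in round $i$ lie in $[0,2^{i+1}]$, so paid shifts are descent moves.
- A charging move has slope at most $2^{i+4}-D2^{i-8}<0$.
- Any other move has slope at most $2^i$ times its original negative slope. Indeed, the inner slopes have been multiplied by $2^i$, while coordinate 1 never increases and has slope $1\ge2^iu_h$.

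At the end $\hat g_2^-(t_2)\ge2^{I+2}>\operatorname{tow}(h)$. A final scaling makes the initial point $e_1$. □

We turn to the second part of the argument. The following lemma splits directions into pieces held together by a stiff penalty.

**Lemma 4.** *Let $G\ge0$, and consider a path of descent moves from $t^0$ to $\bar t$. Suppose that for each direction $v$ of the path we are given pairs $(v^i,z^i)$, $i=0,\dots,\ell$, such that*

$$\sum_iv^i=v,\qquad\sum_iz^i=0,\qquad z^0,\dots,z^\ell\ \text{span }R^\ell,$$

*and every nonzero entry of $v^i$ has the sign of the corresponding entry of $v$. Then the function $G(t)+\frac\kappa2\|\tau\|_2^2$, where $\tau\in R^\ell$, has a path of descent moves, with directions among the given pairs, from $(t^0,0)$ to a point that tends to $(\bar t,0)$ as $\kappa\to\infty$.*

**Proof.** Along any path of descent moves from $(t^0,0)$,

$$\|\tau\|_2^2\le2G(t^0)/\kappa. \tag{6}$$

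We use induction on the number of original moves. Consider one from $t$ to $t+\alpha v$ with slope $-\varepsilon$, and suppose that we have reached $(t,0)+o(1)$. Let $\bar x_j$ be the left derivative of $g_j$ at $t_j+\alpha v_j$ if $v_j\ge0$, and the right derivative otherwise. Then $\bar x^{\mathrm T}v=-\varepsilon$. Summing over $i$ shows that for every $\tau$ some $i$ satisfies

$$\bar x^{\mathrm T}v^i+\kappa\,\tau^{\mathrm T}z^i\le-\varepsilon/(\ell+1). \tag{7}$$

Fix $\alpha'\in(0,\alpha)$ and $\beta>0$ with $\beta\max_i\|z^i\|_2^2<\varepsilon/(\ell+1)$. Repeatedly choose $i$ satisfying (7) and make a move of size $\beta/\kappa$ along $(v^i,z^i)$. Let $\lambda_i$ be the accumulated size along pair $i$, and stop when $\lambda_0>\alpha'$.

Suppose that all moves so far are descent moves. The kernel of $\lambda\mapsto\sum_i\lambda_iz^i$ consists of the constant vectors, so (6) gives $\lambda_i-\lambda_0=O(\kappa^{-1/2})$. The old coordinates thus equal $t+\lambda_0v+o(1)$, uniformly in the number of moves made.

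If $\lambda_0\le\alpha'$ and $\kappa$ is large, every coordinate with $v_j\ne0$ therefore stays short of $t_j+\alpha v_j$ during the next move. By convexity and the sign condition, the slope of that move is at most the left side of (7) plus $\beta\|z^i\|_2^2$. So it too is a descent move.

The moves have a fixed size and the $\lambda_i$ stay close together, so the process stops. It does so at $(t+\alpha'v,0)+o(1)$. Letting $\alpha'$ tend to $\alpha$ sufficiently slowly as $\kappa\to\infty$ completes the induction. □

We apply Lemma 4 twice to a path from Lemma 3. Both conditions in (5) survive small changes of $\bar t$, since $g_2^-$ is lower semicontinuous.

First take $\ell=2D-1$ and $z^i=(-1)^i(e_i+e_{i+1})$, with the convention $e_0=e_{2D}=0$. For $0\le k<D$, let $v^{2k}$ be the indicator vector of $\{j\mid v_j>k\}$, and let $-v^{2k+1}$ be that of $\{j\mid v_j<-k\}$. We obtain a path in $m_1=4h+2D+1$ coordinates whose directions are $0$–$1$ vectors or their negatives.

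Next take $\ell=m_1$ and consider the $(2m_1+1)\times2m_1$ matrix

$$F=\begin{bmatrix}0&\mathbf 1^{\mathrm T}\\ \mathrm{Id}&-\mathrm{Id}\\ 0&-\mathrm{Id}\end{bmatrix}.$$

For a $0$–$1$ vector $v$, use the first row of $F$, the rows $(e_j,-e_j)$ with $v_j=1$, and the rows $(0,-e_j)$ with $v_j=0$. For $-v$ use their negatives. Every direction is now, up to sign, a row of $F$.

Let $\pi^0$ have entry $1$ for the row $(e_1,-e_1)$, entry $-1$ for the row $(0,-e_1)$, and zeros elsewhere. Then $F^{\mathrm T}\pi^0=e_1$. We have thus obtained a path of descent moves for

$$q_F(\pi)=\sum_{j=1}^{2m_1}g_j(F_j^{\mathrm T}\pi),$$

where the added functions are the quadratic penalties. It starts at $\pi^0$, its directions are signed unit vectors, and its final tension satisfies the chosen condition in (5). We call it the *target path*.

To make the cyclic method follow the target path, we limit how far each price can move in each sweep. The limits are generated by the following system of five prices.

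**Lemma 5.** *Let $\psi:R\to R$ be nondecreasing, of class $C^3$, and constant on $(-\infty,0]$. Put $\rho_k=\psi(k/K)-\psi((k-1)/K)$. For every large integer $K$ there is a differentiable, strictly convex function $\gamma\ge0$, with $\gamma(0)=0$ and $\gamma'(\pm1)=\pm1$, such that the following holds. Exact cyclic minimization of*

$$\Gamma(y_+,z_+,y_-,z_-,c)=\sum_{\pm}\Big[\gamma(y_\pm)+\frac K2(y_\pm-z_\pm)^2+\frac12(z_\pm-c)^2\Big],$$

*started at $(1,1,-1,-1,0)$, gives $c=\rho_k$ in sweep $k$, for $k=1,\dots,K$.*

**Proof.** Put $a_k=(1+2/K)^{-k}$, $\Delta_k=\rho_k-\rho_{k-1}$ and $z_\pm^k=\rho_k\pm a_k$. For $k\ge1$ put

$$y_\pm^k=z_\pm^k+(\Delta_k\pm a_k)/K,\qquad \xi_\pm^k=\pm a_k-(K+1)\Delta_k.$$

Since $K(a_{k-1}-a_k)=2a_k$, we have

$$\xi_\pm^k+K(y_\pm^k-z_\pm^{k-1})=0,\qquad K(z_\pm^k-y_\pm^k)+z_\pm^k-\rho_{k-1}=0,\qquad z_+^k+z_-^k=2\rho_k.$$

These are the optimality conditions for the five line searches of sweep $k$, provided that $\gamma'(y_\pm^k)=\xi_\pm^k$.

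Uniformly for $1\le k\le K$ we have $a_k\ge e^{-2}$ and

$$\rho_k=O(K^{-1}),\qquad\Delta_k=O(K^{-2}),\qquad\Delta_k-\Delta_{k-1}=O(K^{-3}).$$

Consider the four sequences $y_+^k,\ \xi_+^k,\ -y_-^k,\ -\xi_-^k$. Each equals $a_k+O(K^{-1})$, and for $k\ge2$ each decreases by $2a_k/K+O(K^{-2})$ from index $k-1$ to $k$. Since $\rho_1=\Delta_1=O(K^{-3})$, their first terms are at most $(K+1)/(K+2)+O(K^{-2})$. For large $K$, all four are therefore strictly decreasing and lie in $(0,1)$.

We may thus take $\gamma'$ to be a strictly increasing piecewise linear function through $(0,0)$, $(1,1)$, $(-1,-1)$ and all the points $(y_\pm^k,\xi_\pm^k)$. □

Suppose that the target path has $Q$ moves, all with slope at most $-\varepsilon_0<0$. Parametrize it by a $C^3$ function $\pi(\tau)$, constant for $\tau\le0$ and for $\tau\ge1$. Let move $i$ be traversed monotonically on $[(i-1)/Q,\,i/Q]$, with the first three derivatives vanishing at both ends. The distance $\psi_s(\tau)$ travelled by $\pi_s$ up to time $\tau$ then satisfies the hypothesis of Lemma 5.

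Let $\rho_{s,k}$ and $\Gamma_s$ be the corresponding increments and function. Take $K$ to be a multiple of $Q$, so large that Lemma 5 applies for every $s$ and $2\rho_{s,k}<\varepsilon_0$ for all $s,k$. Let $\Lambda$ exceed the Lipschitz constant of $q_F$ on a neighborhood of the target path.

For each $s$, introduce a price $\hat\pi_s$ and two independent copies $\Gamma_s,\tilde\Gamma_s$ of the five-price system, with last prices $c_s,\tilde c_s$. Define

$$\begin{aligned}
q(p)=q_F(\pi)+\sum_s\Big[&(\pi_s-\hat\pi_s)^2+\Lambda\max\{\pi_s-\hat\pi_s-c_s,0\}\\
&+\Lambda\max\{\hat\pi_s-\pi_s-\tilde c_s,0\}+\Gamma_s+\tilde\Gamma_s\Big].
\end{aligned} \tag{8}$$

This has the form (2), with one column of $E$ for each scalar term. The matrix $E$ depends only on $h$. It has $12(2m_1+1)$ rows and $2m_1+15(2m_1+1)$ columns. Each column has at most three nonzeros, all equal to $\pm1$.

Number the prices so that the five-price systems come first, each in the order of Lemma 5, followed by all the $\pi_s$ and then all the $\hat\pi_s$. Let $p^0$ have $\pi=\hat\pi=\pi^0$, with each five-price system at its starting point in Lemma 5.

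**Lemma 6.** *The matrix $E$ is totally unimodular. In the first $K$ sweeps of exact cyclic minimization of* (8) *from $p^0$, every line search has a unique solution, and $\pi=\hat\pi=\pi(k/K)$ after sweep $k$.*

**Proof.** Suppose that $S$ is a smallest square submatrix with determinant outside $\{0,\pm1\}$. Then each row and column of $S$ has at least two nonzeros. In the bipartite graph of $E$, each five-price system is a tree joined to the rest by one edge. Hence none of its rows or columns occurs in $S$.

If one of the three columns involving $\hat\pi_s$ occurs in $S$, then so does the row $\hat\pi_s$, and hence a second of these columns. The two columns agree in $S$ up to sign, so $\det S=0$. Thus $S$ is a submatrix of $F$. This is impossible, because the graph of $F$ is a tree.

For the second assertion we use induction on $k$. When the five-price systems are relaxed in sweep $k$, we have $\pi_s=\hat\pi_s$. The only term outside $\Gamma_s$ that involves its prices is then $\Lambda\max\{-c_s,0\}$, which is minimal at $\rho_{s,k}\ge0$. The same holds for $\tilde\Gamma_s$. So these systems evolve as in Lemma 5, and $c_s=\tilde c_s=\rho_{s,k}$.

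The change $\alpha$ in $\pi_s$ now minimizes the strictly convex function

$$q_F(\pi+\alpha e_s)+\alpha^2+\Lambda\max\{|\alpha|-\rho_{s,k},0\},$$

where $\pi$ is a point of the target path. If $\rho_{s,k}=0$, the choice of $\Lambda$ gives $\alpha=0$. Otherwise $s$ is the one price that the target path changes at this time, say upward. At $\alpha=\rho_{s,k}$ the left derivative is at most $-\varepsilon_0+2\rho_{s,k}<0$, and the right derivative is positive by the choice of $\Lambda$. Hence $\alpha=\rho_{s,k}$. The downward case is symmetric.

Finally, the unique minimizer with respect to $\hat\pi_s$ is $\pi_s$. □

Smoothing now gives the main result.

**Proposition 1.** *For every $h\ge1$ there are a totally unimodular matrix $E$, with $O(h)$ rows and columns and at most three nonzeros per column, and a vector $p^0$ with the following property. For each of* (a) *and* (b) *there are costs satisfying Assumption A for which*

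$$x^*=0,\qquad 0\in P^*,\qquad \|p^0\|_\infty,\ \|x^0\|_\infty,\ \|d^0\|_\infty\le1,$$

*and for which cyclic relaxation with exact line search satisfies, at the end of some sweep,*

(a) $\|x^r\|_\infty>\operatorname{tow}(h)$ *and* $\|d^r\|_1>\operatorname{tow}(h)$;

(b) $\|p^r-p^*\|_\infty>\operatorname{tow}(h)$ *for every* $p^*\in P^*$.

**Proof.** Construct (8) from the corresponding case of Lemma 3. Each of its scalar functions $g_j$ is convex, nonnegative and zero at $0$. For $0<\varepsilon<1$ put

$$g_j^\varepsilon(t)=(1-\varepsilon)\min_u\Big\{g_j(u)+\frac{(t-u)^2}{2\varepsilon}\Big\}+\frac\varepsilon2t^2.$$

The minimum is the Moreau envelope of $g_j$. It is convex, has a Lipschitz derivative, and tends to $g_j$ uniformly on bounded sets as $\varepsilon\to0$ [9]. Its derivative at $t$ is a subgradient of $g_j$ at the minimizing $u$, which here lies between $0$ and $t$.

Let $f_j$ be the conjugate of $g_j^\varepsilon$. Then Assumption A holds. Each $g_j^\varepsilon$ has the unique minimizer $0$, so $x^*=0$ and $P^*=\{p\mid E^{\mathrm T}p=0\}$.

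The entries of $p^0$ and $t^0$ lie in $\{0,\pm1\}$. If $t_j^0=0$, then $x_j^0=0$. If $t_j^0=\pm1$, then $g_j'(t_j^0)=\pm1$, and hence $|x_j^0|\le1$. Each row of $E$ meets at most one column with $t_j^0\ne0$, except for the rows $c_s,\tilde c_s$, where two contributions cancel. This proves the initial bounds.

If convex functions on $R$ converge pointwise to a function with a unique minimizer, then their minimizers converge to it. By Lemma 6 and induction on $r$, the first $Kn$ iterates of the smoothed problem therefore converge to those of (8) as $\varepsilon\to0$. Take $r=Kn$, and let $\bar t$ be the limiting tension. It satisfies the chosen condition in (5).

In case (a), comparison with difference quotients gives

$$\liminf_{\varepsilon\to0}x_2^r\ge g_2^-(\bar t_2)>\operatorname{tow}(h).$$

Let $u$ be the price vector in which both $\pi$ and $\hat\pi$ equal $1$ for the row $(e_2,-e_2)$ of $F$ and $-1$ for the row $(0,-e_2)$, with zeros elsewhere. Then $E^{\mathrm T}u=e_2$, so $\|d^r\|_1\ge u^{\mathrm T}d^r=x_2^r$.

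In case (b), column 2 of $E$ has a single nonzero entry. Hence, for small $\varepsilon$ and every $p^*\in P^*$, we have $\|p^r-p^*\|_\infty\ge t_2^r>\operatorname{tow}(h)$. □

By [12], the primal vectors in these examples still converge to $x^*$. Proposition 1 shows that a bound on their excursions that is uniform over the costs, even for totally unimodular matrices, must eventually exceed every fixed stack of exponentials in the dimension. We do not prove a matching upper bound.

The costs are necessarily ill-conditioned. If all $g_j$ are minimized at $0$ and have curvature between $a$ and $b$, then descent of $q$ alone gives $\|t^r\|_2\le\sqrt{b/a}\,\|t^0\|_2$. The sparsity is best possible for the residual and the prices, since by the appendix neither $\|d^r\|_1$ nor $\|p^r-p^*\|_\infty$ can increase with two entries $\pm1$ per column.

Our second result concerns the line search. Rule (3) forbids passing the minimizer along the line. A natural extension is the two-sided rule

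$$|d_s(p')|\le\delta\,|d_s(p)|. \tag{9}$$

Proposition 1 of [12] fails under (9) for every $\delta>0$, and the size of the counterexample hardly depends on $\delta$.

**Proposition 2.** *For every $\delta\in(0,1)$ there is a problem satisfying Assumption A, whose matrix has entries in $\{0,\pm1\}$ and $O(\log^*(1/\delta))$ rows and columns, and an essentially cyclic run obeying* (9) *whose primal sequence is periodic and not constant. All line searches but one in each period are exact.*

**Proof.** Take the problem of Proposition 1(a), with $h$ so large that $m+1\le\delta\operatorname{tow}(h)$. Since $m=O(h)$, a value $h=\log^*(1/\delta)+O(1)$ suffices. Write $g_j$ for its smoothed dual functions. Its run leads, in a positive number of sweeps, from $t^0\in\{0,\pm1\}^m$ to a tension $\bar t$ with $\nabla g_2(\bar t_2)>\operatorname{tow}(h)$. Choose $\alpha\in(0,1)$ so that

$$X=\nabla g_2(\bar t_2-\alpha)>\operatorname{tow}(h).$$

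Add a column $0$, which is zero in the old rows. Let $\nabla g_0(t)=Xt/\alpha$ for $t\ge0$ and $\nabla g_0(t)=t$ for $t\le0$, so that Assumption A still holds. Add the rows

$$e_0,\ e_1,\ \dots,\ e_m,\qquad e_0-e_2,\qquad t^0-e_0,$$

with initial prices zero. One period of the run is as follows.

1. Perform the run of Proposition 1(a) on the old rows, reaching $\bar t$.
2. Relax the row $e_0-e_2$ exactly. Its price increases by $\alpha$.
3. Relax the rows $e_1,\dots,e_m$ exactly. The tension becomes $\alpha e_0$.
4. Increase the price of the row $t^0-e_0$ by $1$.
5. Relax the row $e_0$ exactly. The tension returns to $t^0$.

Step 4 changes the residual of its row from $-X$ to $(t^0)^{\mathrm T}x^0+1-\alpha$. This lies in $(0,m+1]$, so (9) holds. Every row is selected in each period. The tensions, and therefore the primal vectors, are periodic and not constant. □

In this example the order is periodic but not cyclic, the inexact step increases the dual cost, and the matrix is not claimed to be totally unimodular.

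## Appendix. Two nonzeros per column

We give the short argument, familiar from network problems [1], for the comparison made above. Suppose that Assumption A holds and that every column of $E$ has at most two nonzeros, each equal to $\pm1$. Consider an iteration obeying (3) that increases $p_s$. A decrease is treated symmetrically.

Since each $\nabla g_j$ is increasing, $e_{sj}(x_j^{r+1}-x_j^r)\ge0$ for all $j$. By (3), $d_s$ does not pass zero, so $|d_s|$ decreases by exactly $\sum_j|x_j^{r+1}-x_j^r|$. Each column whose variable changes meets at most one other row. The other residuals therefore change by at most this amount in total, and

$$\|d^{r+1}\|_1\le\|d^r\|_1.$$

Now let $p^*\in P^*$, and suppose that $p_s^{r+1}-p_s^*>\|p^r-p^*\|_\infty$. Then $e_{sj}E_j^{\mathrm T}(p^{r+1}-p^*)>0$ whenever $e_{sj}\ne0$. Strict monotonicity of $\nabla g_j$ gives

$$d_s^{r+1}=\sum_je_{sj}(x_j^{r+1}-x_j^*)>0,$$

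which contradicts (3). Hence $\|p^{r+1}-p^*\|_\infty\le\|p^r-p^*\|_\infty$.
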